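# Removing co-coerciveness from split variational inequality algorithms: a transfer principle for quadratic guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for split variational inequality problems have usually been freed from co-coerciveness one at a time. We prove a general transfer principle. Suppose that a deterministic algorithm, possibly adaptive, has a finite-horizon guarantee for co-coercive operators in infinite dimensional Hilbert spaces. Suppose also that failure of the guarantee is a closed convex condition on the inner products of the queries, the answers and a solution. Then the same guarantee is attainable for monotone Lipschitz operators, with each operator call replaced by one projection and two evaluations. Bounds on the Lipschitz constants, the linear operator and the norm of a solution are assumed known. Consequently, the two problem classes have the same optimal squared natural residual for every budget of calls, up to absolute constants and a doubling of the evaluations. At a logarithmic cost per call, we also transfer asymptotic convergence theorems that assume only co-coerciveness of the operators.

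**Mathematics Subject Classification.** 47H05, 47H09, 49J40, 65K15, 90C60.

**Keywords.** Split variational inequality problem, co-coercive operator, monotone operator, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H_1$, and let $A:H_1\to H_1$. The Variational Inequality Problem (VIP) asks for a point of

$$VI(A,C):=\{p\in C:\langle Ap,x-p\rangle\ge0\ \ \forall x\in C\}.\tag{1.1}$$

Given similar data $f,Q$ in a second space $H_2$ and a bounded linear operator $T:H_1\to H_2$, the Split Variational Inequality Problem (SVIP) of Censor et al. [4] asks for a point of

$$\Gamma:=\{p\in VI(A,C):Tp\in VI(f,Q)\}.\tag{1.2}$$

Their iteration

$$x_{n+1}=P_C(I-\lambda A)\big(x_n+\tau T^*(P_Q(I-\lambda f)-I)Tx_n\big)\tag{1.3}$$

converges weakly, for suitable stepsizes, when $A$ and $f$ are co-coercive and $\Gamma\neq\emptyset$. Tian and Jiang [17] allowed $A$ to be monotone and Lipschitz continuous, but still needed a nonexpansive mapping in $H_2$. Izuchukwu et al. [11] removed co-coerciveness from both operators. Their method converges strongly and uses, in each space, one projection and two evaluations per iteration. They compare methods numerically through

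$$\mathrm{TOL}(x):=\tfrac12\big(\|x-P_C(x-Ax)\|^2+\|Tx-P_Q(Tx-fTx)\|^2\big),\tag{1.4}$$

where we have absorbed the stepsizes into $A$ and $f$.

The theory of convergence rates for a single VIP has developed in the same way. Halpern's iteration has residual $O(1/N)$ under co-coerciveness [13]. Yoon and Ryu [21] and Lee and Kim [12] designed counterparts for monotone Lipschitz operators, and constraints were added in [3]. When Yoon et al. [20] found a second optimal method, its counterpart needed a separate construction and proof. The whole family of optimal fixed-coefficient methods for nonexpansive mappings is now known [22].

The standard general reduction is to compute resolvents approximately, as in [5]. It loses a logarithmic factor and requires an error analysis of the outer algorithm. One cannot simply substitute an extragradient step, because the resulting operator need not be co-coercive [9].

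This raises the question of whether the price paid in [11], one projection and two evaluations, is enough for *every* algorithm. We show that it is, for deterministic algorithms and quadratic guarantees. The data are normalized as in Assumption 3.1.

- Every dimension-free, finite-horizon guarantee whose failure set is closed and convex in the Gram matrices of the run transfers without loss (Theorem 4.3). The algorithm may be adaptive and discontinuous. In the transferred guarantee, operator values are replaced by computed values of $A+N_C$ and $f+N_Q$ at auxiliary points.
- An algorithm with fixed coefficients keeps its coefficients (Corollary 4.4). For a lossless transfer of this kind, two evaluations are necessary and our scaling is optimal (Proposition 4.6).
- For every budget of calls, the optimal worst-case value of (1.4) is at most $13$ times its value for unconstrained co-coercive problems. No additional applications of $T$ or $T^*$ are needed (Theorem 4.5).
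- With $O(\log(n+1))$ projections and evaluations at the $n$th call, one can return exact values of a co-coercive operator with the correct zeros (Theorem 4.7). This transfers asymptotic convergence theorems.

To our knowledge, no reduction with constant overhead for arbitrary algorithms was known, even for a single unconstrained equation.

Several ingredients are borrowed. Our basic step is a shifted form of Tseng's step [18], read as a relative-error proximal step in the sense of [16]. Gram matrices and their multipliers come from performance estimation [8,15]. Multipliers have been used to design methods in [7] and to transfer methods to composite minimization in [2]. The game between an algorithm and a resisting oracle goes back to [14]; see also [10]. We combine these with the star–mesh transformation of electrical networks [6].

## 2. Preliminaries

An operator $G$ on a real Hilbert space is

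- *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y$;
- *$\beta$-co-coercive* if $\langle Gx-Gy,x-y\rangle\ge\beta\|Gx-Gy\|^2$ for all $x,y$.

Thus $G$ is $\frac12$-co-coercive exactly when $I-G$ is nonexpansive.

We write $P_C$ for the metric projection and $N_C$ for the normal cone, so that $u=P_Cy$ if and only if $y-u\in N_Cu$. If $A$ is monotone and Lipschitz continuous, then $A+N_C$ is maximal monotone with zero set $VI(A,C)$. Its Yosida approximation $I-(I+A+N_C)^{-1}$ is $1$-co-coercive and has the same zeros [1].

The first lemma follows by expanding the squares.

**Lemma 2.1.** *If $\pi$ is a probability vector and $\bar v=\sum_j\pi_jv_j$, then*

$$\sum_j\pi_j\|v-v_j\|^2=\|v-\bar v\|^2+\sum_{i<j}\pi_i\pi_j\|v_i-v_j\|^2 .$$

**Lemma 2.2** (Kirszbraun–Valentine [19]). *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

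A linear functional is *strictly positive* on a cone if it is positive at every nonzero point of the cone.

**Lemma 2.3.** *Let $K_1,\dots,K_r$ be closed convex cones in a finite dimensional space.*

(i) *If a linear map vanishes on $K_1$ only at $0$, then its image of $K_1$ is closed.*

(ii) *Let $\Theta$ be strictly positive on $\bigcap_lK_l$, and let $\tau$ be any linear functional. Then $\Theta=\eta\tau+\sum_l\Theta_l$ for some $\eta>0$ and linear functionals $\Theta_l$ that are nonnegative on $K_l$.*

*Proof.* In (i), the norm of the image is bounded away from zero on the unit sphere of $K_1$. Hence a convergent sequence of images has bounded preimages, and the claim follows.

In (ii), compactness of the unit sphere puts $\Theta$ in the interior of the dual cone $(\bigcap_lK_l)^*=\overline{\sum_lK_l^*}$. A convex set in finite dimensions has the same interior as its closure. So $\Theta-\eta\tau\in\sum_lK_l^*$ for small $\eta>0$. □

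## 3. Proposed method

**Assumption 3.1.** A *monotone instance* consists of the following data.

(a) $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex.

(b) $A:H_1\to H_1$ and $f:H_2\to H_2$ are monotone and $\sigma$-Lipschitz, where $0<\sigma\le1$.

(c) $\|T\|\le1$, and $p\in\Gamma$ is a solution with $\|p\|\le1$.

When bounds on these quantities are known, the normalizations are achieved by rescaling the operators and the spaces. The point $p$ is never available to an algorithm.

A *co-coercive instance* consists of $\frac12$-co-coercive operators $G_1,G_2$ on $H_1,H_2$, a linear operator $T$ with $\|T\|\le1$, and a point $p$ with $\|p\|\le1$, $G_1p=0$ and $G_2Tp=0$. This is the co-coercive SVIP with $C=H_1$ and $Q=H_2$. Any algorithm for the constrained co-coercive SVIP therefore applies to it.

A *call* of type $s_n=1,2,3,4$ sends a query $x_n$ to $G_1,G_2,T,T^*$, respectively, and receives an answer $g_n$. On a monotone instance, we answer calls of types 3 and 4 by $T$ and $T^*$, and the other calls as follows.

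**Algorithm 3.2.**

**Initialization:** Set $g_0=k_0=0$.

**Answer to call $n$, of type 1:** The input is the query $x_n$ and a probability vector $\pi$ on
$$V_n:=\{0\}\cup\{1\le j<n:s_j=s_n\}.$$

**Step 1.** Set
$$\bar g_n=\sum_{j\in V_n}\pi_jg_j,\qquad z_n=x_n-\sum_{j\in V_n}\pi_jk_j.$$

**Step 2.** Compute
$$u_n=P_C(z_n-Az_n+\bar g_n),\qquad g_n=\bar g_n+z_n-u_n-Az_n+Au_n.$$

**Step 3.** Store $k_n=x_n-u_n$ and return $g_n$.

For a call of type 2, use $f,Q$ in place of $A,C$.

**Remark 3.3.**

- A call costs one projection and two evaluations.
- Step 2 gives $g_n\in Au_n+N_Cu_n$. Hence $\|g_n\|$ certifies the accuracy of the feasible point $u_n$.
- If $\pi_0=1$, then $x_n-g_n$ is Tseng's step. The choice of $\pi$ is what adapts the method to a given guarantee.

We next specify the algorithms and guarantees to be transferred.

**Definition 3.4.** A *record* is a list $(s_j,x_j,g_j)_{1\le j\le n}$, and its *word* is $\omega=s_1\cdots s_n$. An *algorithm* is an arbitrary function assigning a next type and query to each record of length less than $N$.

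The *Gram data* $Z$ of a record are the two Gram matrices of its vectors in $H_1$ and in $H_2$. Appending $p$ and $Tp$ gives the extended Gram data $\hat Z$. A *task* is a family of closed convex sets $F_\omega$, indexed by the words of length $N$. A record with word $\omega$ is *successful* if $\hat Z\notin F_\omega$.

For example, the guarantees $\min_n\|g_n\|^2<\varepsilon$ and $\sum_na_n\|g_n\|^2<\|p\|^2+\varepsilon$ are tasks. So is every strict inequality that is affine in the inner products.

**Definition 3.5.** A *move* is a triple $m=(s,a,b)$ consisting of a type, a real coefficient vector and a number $b\ge0$. Let $v_i$ be the recorded vectors lying in the domain of calls of type $s$. A call *follows* $m$ if it has type $s$ and its query is

$$\sum_ia_iv_i+d,\qquad\text{where } d\perp v_i\ \text{ for all } i\ \text{ and }\ \|d\|=b.$$

Every call follows some move. A *rule* $\mathcal M$ assigns a nonempty set $\mathcal M_\omega$ of moves to each word of length less than $N$. An algorithm *obeys* $\mathcal M$ if, after any record with word $\omega$, its next call follows a move in $\mathcal M_\omega$.

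The rule that allows all moves imposes no restriction. Other rules can prescribe the number of calls of each type. A *linear scheme* is a rule in which each $\mathcal M_\omega$ is a single move with $b=0$. Linear schemes include the usual Mann, Halpern and inertial iterations with prescribed parameters, started and anchored at $0$.

## 4. Convergence analysis

An *edge* of a word is a pair $i<j$ with $s_j\in\{1,2\}$ and $i\in V_j$. For each edge put

$$
\begin{aligned}
q_{ij}&:=2\langle g_i-g_j,x_i-x_j\rangle-\|g_i-g_j\|^2\\
&\phantom{:}=\|x_i-x_j\|^2-\|(x_i-g_i)-(x_j-g_j)\|^2 .
\end{aligned}
$$

Here $g_0=0$, and $x_0$ means $p$ if $s_j=1$ and $Tp$ if $s_j=2$. On a co-coercive instance all $q_{ij}$ are nonnegative. Algorithm 3.2 has a weaker property, which we now isolate.

A *responder* holds $T$ and $p$ with $\|T\|\le1$ and $\|p\|\le1$, and answers calls of types 3 and 4 correctly. At a call $n$ of type 1 or 2, it receives $x_n$ and a probability vector $\pi$ on $V_n$. It returns a vector $g_n$ and numbers $e_{jn}$, $j\in V_n$, such that

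$$e_{jn}\le q_{jn}\quad(j\in V_n),\tag{4.1}$$

$$\sum_{j\in V_n}\pi_je_{jn}\ \ge\sum_{i<j,\ i,j\in V_n}\pi_i\pi_je_{ij}.\tag{4.2}$$

A *strategy* chooses the types, the queries and the vectors $\pi$ deterministically from what has been returned so far.

**Lemma 4.1.** *Under Assumption 3.1, Algorithm 3.2 is a responder with*

$$e_{ij}:=\sigma^2\|k_i-k_j\|^2-\|(g_i-k_i)-(g_j-k_j)\|^2 .$$

*Moreover,*

$$q_{ij}\ge e_{ij}+(1-\sigma^2)\|k_i-k_j\|^2.\tag{4.3}$$

*If $\sigma=\frac12$, then each call of type 1 satisfies*

$$\|x_n-P_C(x_n-Ax_n)\|\le\|g_n\|+\tfrac3{\sqrt2}\|k_n\|,\tag{4.4}$$

*and the analogous bound holds for type 2.*

*Proof.* We treat type 1. The numbers $e_{ij}$ are computable without knowing $p$. Put $u_0=p$, and write $\Delta$ for the difference along an edge. Monotonicity of $A+N_C$ gives $\langle\Delta g,\Delta u\rangle\ge0$. Since $\Delta x=\Delta u+\Delta k$,

$$q_{ij}\ge2\langle\Delta g,\Delta k\rangle-\|\Delta g\|^2=\|\Delta k\|^2-\|\Delta g-\Delta k\|^2 .$$

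This is (4.3), and it implies (4.1).

By Steps 1–3,

$$k_n-\sum_j\pi_jk_j=z_n-u_n,\qquad (g_n-k_n)-\sum_j\pi_j(g_j-k_j)=Au_n-Az_n .$$

Apply Lemma 2.1 to the vectors $k_j$ and to the vectors $g_j-k_j$. The left side of (4.2) minus its right side then equals

$$\sigma^2\|z_n-u_n\|^2-\|Az_n-Au_n\|^2\ge0.$$

Finally, $u_n=P_C(u_n-Au_n+g_n)$, and $I-A$ is $\sqrt{1+\sigma^2}$-Lipschitz because $A$ is monotone. Hence

$$\|x_n-P_C(x_n-Ax_n)\|\le\|g_n\|+\big(1+\sqrt{1+\sigma^2}\big)\|k_n\|.$$

Since $1+\sqrt5/2<3/\sqrt2$, we obtain (4.4). □

We now describe the positions from which a co-coercive adversary can defeat every algorithm. The main point is that they form convex cones, even though algorithms are adaptive.

Fix a task and a rule $\mathcal M$. Let $\mathbb P_\omega$ be the cone of pairs $Y=(Z,t)$, where $t\ge0$ and $Z$ is a pair of positive semidefinite matrices indexed like the Gram data of $\omega$. We write their entries as inner products. The functional $\tau(Y)=\operatorname{tr}Z+t$ is strictly positive on $\mathbb P_\omega$.

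For $|\omega|=N$, consider extended data $(\hat Z,t)$ with appended vectors $p,p'$, and define three cones.

- $\mathcal T_\omega$ consists of the positive semidefinite data for which $\|p\|^2\le t$ and some linear $T$ with $\|T\|\le1$ satisfies $p'=Tp$ and agrees with all calls of types 3 and 4.
- $\mathcal F_\omega$ is the closed convex cone generated by $F_\omega\times\{1\}$. Its section at $t=1$ is $F_\omega$.
- $\mathcal N_\omega$ is the polyhedral cone defined by $q_{ij}\ge0$ for all edges, with $p'$ in place of $Tp$.

Membership in $\mathcal T_\omega$ does not depend on the vectors chosen to realize $\hat Z$. Indeed, $T$ can be compressed to their spans and then extended by zero. Scaling and orthogonal direct sums show that $\mathcal T_\omega$ is a convex cone. To see that it is closed, realize a convergent sequence of Gram matrices by their square roots in fixed Euclidean spaces, and take a convergent subsequence of the operators $T$.

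Let $\rho$ denote the linear map that deletes $p,p'$ from extended data, and deletes the last call from ordinary data. For $|\omega|=N$, put

$$K_\omega:=\rho(\mathcal T_\omega\cap\mathcal F_\omega\cap\mathcal N_\omega).$$

For $|\omega|=n<N$ and $m=(s,a,b)\in\mathcal M_\omega$, let $X_m\subset\mathbb P_{\omega s}$ be the cone on which $d=x_{n+1}-\sum_ia_iv_i$ satisfies $\langle d,v_i\rangle=0$ for all $i$ and $\|d\|^2=b^2t$. These conditions are linear in $Y$. Define recursively

$$K_{\omega,m}:=\rho(K_{\omega s}\cap X_m),\qquad K_\omega:=\bigcap_{m\in\mathcal M_\omega}K_{\omega,m}.$$

For the empty word, $K_\emptyset$ is a cone in the half-line $t\ge0$.

**Lemma 4.2.** (i) *The map $\rho$ vanishes only at $0$ on each of the cones $\mathcal T_\omega$ and $K_{\omega s}\cap X_m$. All $K_\omega$ and $K_{\omega,m}$ are closed convex cones.*

(ii) *If an algorithm in infinite dimensional spaces obeys $\mathcal M$ and succeeds on every co-coercive instance, then $K_\emptyset=\{0\}$.*

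*Proof.* (i) For $\mathcal T_\omega$, use $\|p'\|^2\le\|p\|^2\le t$.

Next let $Y\in K_{\omega s}\cap X_m$ and $\rho Y=0$. Then $t=0$ and all earlier vectors vanish, so $x_{n+1}=0$. Because the sets of moves are nonempty, $Y$ is a restriction of an element of $\mathcal T_{\omega'}\cap\mathcal N_{\omega'}$ for some word $\omega'$ of length $N$. In such an element,
$$\|g_{n+1}\|\le2\big(\|x_{n+1}\|+\sqrt t\big).$$
This follows from $q_{0,n+1}\ge0$ for types 1 and 2, and from $\|T\|\le1$ for types 3 and 4. Thus $Y=0$. Closedness and convexity follow by backward induction, using Lemma 2.3(i).

(ii) Suppose that $1\in K_\emptyset$. We answer the algorithm so that its record always satisfies $(Z,1)\in K_\omega$.

Its next call follows some $m=(s,a,b)\in\mathcal M_\omega$. Choose $Y\in K_{\omega s}\cap X_m$ with $\rho Y=(Z,1)$. By the definition of $X_m$, the data $Y$ give the correct norm of the new query and its correct inner products with the earlier vectors. Since the spaces are infinite dimensional, we can choose an answer so that the new record has data $Y$.

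After $N$ calls, choose $p,p'$ in the same way, so that $(\hat Z,1)\in\mathcal T_\omega\cap\mathcal F_\omega\cap\mathcal N_\omega$. The first cone supplies $T$ and gives $\|p\|\le1$. By the third, the assignment $x_j\mapsto x_j-g_j$, including $j=0$, is well defined and nonexpansive for each of the types 1 and 2. Lemma 2.2 extends these assignments to nonexpansive mappings $I-G_1$ and $I-G_2$.

We have built a co-coercive instance on which the algorithm produces this record. But $\hat Z\in F_\omega$, a contradiction. □

We can now prove the transfer principle.

**Theorem 4.3.** *Fix a task and a rule $\mathcal M$. Suppose that an algorithm in some pair of infinite dimensional Hilbert spaces obeys $\mathcal M$ and succeeds on every co-coercive instance. Then there is a strategy that obeys $\mathcal M$ and succeeds against every responder in infinite dimensional spaces.*

*In particular, when its calls are answered by Algorithm 3.2, this strategy succeeds on every instance in such spaces that satisfies Assumption 3.1.*

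*Proof.* For weights $c=(c_{ij})$ on the edges of a word, write $c\cdot e=\sum c_{ij}e_{ij}$. We prove the following by backward induction on $|\omega|$.

*Claim.* If $\Theta$ is strictly positive on $K_\omega$, then there are weights $c\ge0$ on the edges of $\omega$ and a strategy for the remaining calls with the following property. Against any responder, it succeeds from every record with word $\omega$ that satisfies

$$\Theta(Z,1)<c\cdot e.\tag{4.5}$$

*Words of length $N$.* By Lemma 4.2(i), $\Theta\circ\rho$ is strictly positive on $(\mathcal T_\omega\cap\mathcal F_\omega)\cap\mathcal N_\omega$. Lemma 2.3(ii), applied with the zero functional, and Farkas' lemma give

$$\Theta\circ\rho=\Theta_0+\sum c_{ij}q_{ij},$$

where $c\ge0$ and $\Theta_0\ge0$ on $\mathcal T_\omega\cap\mathcal F_\omega$. A responder's record always has $(\hat Z,1)\in\mathcal T_\omega$. If the record is unsuccessful, then (4.1) gives $\Theta(Z,1)\ge c\cdot q\ge c\cdot e$. Thus (4.5) implies success.

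*Words of length $n<N$.* The compact set
$$\{Y\in\mathbb P_\omega:\tau(Y)=1,\ \Theta(Y)\le0\}$$
does not meet $\bigcap_mK_{\omega,m}$. Hence there are finitely many moves $m_1,\dots,m_r\in\mathcal M_\omega$, with $r\ge1$, such that $\Theta$ is strictly positive on $\bigcap_lK_{\omega,m_l}$. Apply Lemma 2.3(ii) and share $\eta\tau$ equally among the summands. This gives

$$\Theta=\sum_{l=1}^r\Theta_l,\qquad \Theta_l\text{ strictly positive on }K_{\omega,m_l}.$$

Fix $l$, and let $s$ be the type of $m_l$. By Lemma 4.2(i), $\Theta_l\circ\rho$ is strictly positive on $K_{\omega s}\cap X_{m_l}$. Apply Lemma 2.3(ii) again, adding $\eta\tau$ to the summand for $K_{\omega s}$. We obtain a functional $\Theta'_l$, strictly positive on $K_{\omega s}$, such that

$$\Theta'_l\le\Theta_l\circ\rho\quad\text{on }X_{m_l}.\tag{4.6}$$

The induction hypothesis for $\Theta_l'$ supplies weights $\gamma^l$ on the edges of $\omega s$, together with a strategy.

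We now eliminate the vertex $n+1$. If $s\in\{1,2\}$ and $w:=\sum_j\gamma^l_{j,n+1}>0$, set

$$\pi^l_j:=\frac{\gamma^l_{j,n+1}}w,\qquad c^l_{ij}:=\gamma^l_{ij}+w\,\pi^l_i\pi^l_j\quad(i<j,\ i,j\in V_{n+1}),\tag{4.7}$$

and let $c^l=\gamma^l$ on the other edges of $\omega$. In all other cases, let $c^l$ be the restriction of $\gamma^l$, and take $\pi^l_0=1$ if a probability vector is needed. Suppose that the call is made with $\pi^l$, and let $e'$ be the enlarged family of returned numbers. Multiplying (4.2) by $w$ in the first case, and directly in the others, we get

$$c^l\cdot e\le\gamma^l\cdot e'.\tag{4.8}$$

Put $c:=\sum_lc^l$. If (4.5) holds, then $\Theta_l(Z,1)<c^l\cdot e$ for some $l$. The strategy can find the first such $l$, because it knows $Z$ and $e$. It makes a call following $m_l$, with probability vector $\pi^l$. The new Gram data $Z'$ satisfy $(Z',1)\in X_{m_l}$, so (4.6) and (4.8) give

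$$\Theta'_l(Z',1)\le\Theta_l(Z,1)<c^l\cdot e\le\gamma^l\cdot e'.$$

This is (4.5) for the longer record, and the strategy from the induction hypothesis finishes the run. The claim is proved.

By Lemma 4.2(ii), the functional $\Theta(t)=-t$ is vacuously strictly positive on $K_\emptyset=\{0\}$. The empty record satisfies (4.5), which reads $-1<0$. This proves the first assertion, and Lemma 4.1 gives the second. □

The strategy is a finite decision tree whose branches are selected by quadratic tests. For a linear scheme, the tree has a single branch.

**Corollary 4.4.** *Let $\Phi$ be a linear functional of the extended Gram data. Suppose that a linear scheme satisfies $\Phi(\hat Z)\le0$ on every co-coercive instance with $H_1=H_2=\ell_2$. Then there are fixed probability vectors such that the same scheme, answered by Algorithm 3.2, satisfies $\Phi(\hat Z)\le0$ under Assumption 3.1. This holds in every dimension and for every $p\in\Gamma$, whatever its norm.*

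*Proof.* Apply Theorem 4.3 with the failure set $\{\Phi\ge\varepsilon\}$. We have $r=1$ at every stage, so the probability vectors depend only on the scheme, $\Phi$ and $\varepsilon$. The strategy uses infinite dimensionality only to follow moves with $b>0$, and there are none.

Let $\varepsilon\downarrow0$ along a sequence for which all the probability vectors converge. On a fixed instance, the run depends continuously on these vectors. Their limits therefore give $\Phi(\hat Z)\le0$.

Finally, replace $A,C,f,Q,p$ by $A(R\,\cdot)/R$, $C/R$, $f(R\,\cdot)/R$, $Q/R$, $p/R$. This divides every vector of the run by $R$, which removes the bound on $\|p\|$. □

The guarantees above involve residuals at the auxiliary points $u_n$. For the SVIP we want one point that nearly solves both problems, as measured by (1.4). We obtain it by running the strategy in larger spaces.

Let $H_1=H_2=\ell_2$ and $\mathbf N=(N_1,N_2,N_3,N_4)$. Define $\mathcal E_{\rm co}(\mathbf N)$ as the infimum of the worst-case value of
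$$\tfrac12\big(\|G_1x\|^2+\|G_2Tx\|^2\big)$$
on co-coercive instances, over deterministic algorithms that output $x$ after at most $N_s$ calls of type $s$.

Define $\mathcal E_{\rm mon}(\mathbf N)$ in the same way for $\mathrm{TOL}(x)$ on monotone instances with $\sigma=\frac12$. Here an algorithm may use $N_1$ projections onto $C$ and $2N_1$ evaluations of $A$, $N_2$ projections onto $Q$ and $2N_2$ evaluations of $f$, and $N_3$ and $N_4$ applications of $T$ and $T^*$.

**Theorem 4.5.** *For every budget $\mathbf N$,*

$$\tfrac1{16}\,\mathcal E_{\rm co}(2N_1,2N_2,N_3,N_4)\ \le\ \mathcal E_{\rm mon}(\mathbf N)\ \le\ 13\,\mathcal E_{\rm co}(\mathbf N).$$

*The upper bound also holds for monotone instances in any other pair of real Hilbert spaces.*

*Proof.* A co-coercive instance gives an unconstrained monotone instance with $A=G_1/4$ and $f=G_2/4$. This proves the lower bound.

For the upper bound, let $\varepsilon>\mathcal E_{\rm co}(\mathbf N)$, and take an algorithm whose error is always less than $\varepsilon$. We may assume that it uses its whole budget. Append three calls: $G_1$ at its output, $T$ at the same point, and $G_2$ at the answer of $T$.

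Choose a rule that enforces the budget, then allows any move of type 1, and then prescribes the last two calls as just described. The task is that the squared norms of the first and third appended answers sum to less than $2\varepsilon$. Theorem 4.3 supplies a strategy.

Given a monotone instance, put $W=H_1\oplus H_2\oplus\ell_2$, with natural embeddings $\iota_s:H_s\to W$. We construct a responder on $H_1\oplus W$ and $H_2\oplus W$, with linear operator $T\oplus I$ and point $(p,0)$. On a query $(x_n,w_n)$ of type $s\in\{1,2\}$, it applies Algorithm 3.2 to $x_n$ and returns

$$\Big(g_n,\ w_n-\tfrac{\sqrt3}2\,\iota_sk_n\Big),$$

together with the numbers $e_{jn}$ of Lemma 4.1. Condition (4.2) is unchanged. With $w_0=0$, the new edge quantities are

$$q_{ij}+\|w_i-w_j\|^2-\tfrac34\|k_i-k_j\|^2.$$

They are at least $e_{ij}$ by (4.3), so (4.1) holds too.

Run the strategy against this responder. Its last queries of types 1 and 2 have the form $(x,w)$ and $(Tx,w)$. Let $g,k$ and $g',k'$ be the corresponding vectors of Algorithm 3.2. Success means that

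$$\|g\|^2+\|g'\|^2+\big\|w-\tfrac{\sqrt3}2\iota_1k\big\|^2+\big\|w-\tfrac{\sqrt3}2\iota_2k'\big\|^2<2\varepsilon .$$

Since $\iota_1k\perp\iota_2k'$, the last two terms sum to at least $\frac38(\|k\|^2+\|k'\|^2)$. By the Cauchy–Schwarz inequality,

$$\big(\|g\|+\tfrac3{\sqrt2}\|k\|\big)^2\le13\big(\|g\|^2+\tfrac38\|k\|^2\big),$$

and likewise for $g',k'$. Hence (4.4) gives $\mathrm{TOL}(x)<13\varepsilon$. The point $x$ is known before the three appended calls are answered, so they need not be executed. □

The cost in Corollary 4.4 is sharp already for the scheme with one call, at $x_1=0$, and the estimate $q_{01}\ge0$.

**Proposition 4.6.** *Let $C=H_1$ be infinite dimensional. Suppose that a deterministic procedure returns, for every monotone $\sigma$-Lipschitz operator $A$ with a zero $p$, vectors $u,g$ satisfying*
$$g=Au,\qquad\|g\|^2+2\langle g,p\rangle\le0 .$$
*Then, in the worst case, it needs at least two evaluations if $\sigma>0$, and at least three if $\sigma>1$.*

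*Proof.* Suppose otherwise. Answer the first evaluation, at $y$, by a nonzero vector $v\perp y$. Let the second evaluation be at $y+d$, with $d=0$ if there is none. Choose $\gamma\in(0,\sigma)$, with $\gamma>1$ when $\sigma>1$.

Let $J$ be a skew-adjoint orthogonal operator that maps $\operatorname{span}\{y,v,d\}$ into its orthogonal complement. Let $\Pi$ be the orthogonal projection onto $d^\perp$. For small $\eta\ge0$, the operators

$$A_\eta x=v+(\gamma J+\eta\Pi)(x-y)$$

are monotone, $\sigma$-Lipschitz and bijective, and they all give the same answers. The requirement $g=A_\eta u$ therefore forces $u=y+td$ for some real $t$.

For $\eta=0$ we have $g=v+\gamma tJd$. Skew-adjointness gives $\langle g,p\rangle=\langle g,u\rangle=t\langle v,d\rangle$. Thus

$$\|g\|^2+2\langle g,p\rangle=\|v+td\|^2+(\gamma^2-1)t^2\|d\|^2>0,$$

because $v\neq0$ and either $d=0$ or $\gamma>1$. This is a contradiction. □

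Weak or strong convergence of an infinite run is not a task in the sense of Definition 3.4. The next result covers such statements at a higher cost.

**Theorem 4.7.** *Let $A$ be monotone and $\frac1{20}$-Lipschitz. There is a deterministic procedure that answers any adaptively chosen queries $x_1,x_2,\dots$, using $O(\log(n+1))$ projections and evaluations at the $n$th query, with the following property. For each run there is a $\frac12$-co-coercive operator $G:H_1\to H_1$ whose zero set is $VI(A,C)$ and which satisfies $g_n=Gx_n$ for all $n$.*

*Proof.* Let $B=I-(I+A+N_C)^{-1}$. For a $\frac1{16}$-Lipschitz mapping $E$ with $E0=0$, let $G_Ex$ be the unique solution $g$ of $g=B(x-Eg)$, given by the contraction principle. Since $B$ is $1$-co-coercive, $G_E$ is $\frac{15}{16}$-co-coercive. Its zeros are those of $B$. We start with $E=0$ and modify $E$ after each query.

Fix the current $E$ and the query $x=x_n$. Put
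$$g^*=G_Ex,\qquad S=\{0,g_1,\dots,g_{n-1}\},\qquad D=\operatorname{dist}(g^*,S).$$

*Improving a guess.* Given $w$, compute

$$z=x-Ew-w,\qquad u=P_C(z-Az+w),\qquad v=\Psi w:=w+z-u-Az+Au.$$

Then $v\in(A+N_C)u$, so $v=B(u+v)$. Consequently
$$v=G_E(x-\delta),\qquad\text{where }\delta=Ew-Ev+Az-Au.$$
Write $t=\|v-w\|$. Since $\|z-u\|\le\frac{20}{19}t$, we have $\|\delta\|\le(\frac1{16}+\frac1{19})t\le t/8$. Therefore $\|v-g^*\|\le\frac{16}{15}\|\delta\|\le t/7$. It follows that $t\le\frac76\|w-g^*\|$ and

$$\max\{\|v-g^*\|,\|\delta\|\}\le t/7\le\tfrac16\|w-g^*\|.\tag{4.9}$$

*Finding a guess within $D$ of $g^*$.* Start with $S'=S$. Choose a smallest closed ball centered at a point $w\in S'$ that contains more than half of $S'$. Compute $v=\Psi w$ and $t$. If $t=0$, then $v=g^*$ and we stop. Otherwise keep only the points of $S'$ within $2t/7$ of $v$, and repeat.

At most half of $S'$ is kept. If more were kept, the chosen ball would have radius at most $4t/7$ and would contain a kept point, giving $t\le6t/7$. So the search ends after at most $1+\log_2n$ rounds. By (4.9), each discarded point is farther than $t/7$ from $g^*$. Hence the vector $v$ from the round with the least $t$ satisfies $\|v-g^*\|\le D$.

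*Making the answer exact.* Apply $\Psi$ to this vector $m$ times, where $m$ is the least integer with $6^m-1\ge16n(n+1)$. Return the result $g_n$. Let $\delta$ be the last defect, and put $d=\operatorname{dist}(g_n,S)$. By (4.9),
$$\|\delta\|\le6^{-m}D,\qquad d\ge(1-6^{-m})D.$$
If $\delta\ne0$, then $d>0$, and we add to $E$ the mapping

$$g\mapsto\max\{0,\,1-\|g-g_n\|/d\}\,\delta .$$

This mapping vanishes on $S$, equals $\delta$ at $g_n$, and has Lipschitz constant at most $1/(16n(n+1))$. The updated $E$ thus satisfies $g_j=B(x_j-Eg_j)$ for all $j\le n$.

The added Lipschitz constants sum to at most $\frac1{16}$, and every added mapping vanishes at $0$. So the successive mappings remain admissible and converge pointwise to an admissible $E$. Take $G=G_E$. □

**Remark 4.8.** Apply Theorem 4.7 in both spaces, after scaling $A$ and $f$. The run of any deterministic method is then an exact run on a co-coercive problem with solution set $\Gamma$. Every convergence theorem that assumes only co-coerciveness of the operators therefore applies, with no error analysis. In particular, $I-G_2$ can serve as the nonexpansive mapping required in [17].

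## 5. Examples

Suppose that an estimate for a linear scheme is proved by adding the inequalities $q_{ij}\ge0$ with known weights $c_{ij}$. The probability vectors are then explicit: apply (4.7) to the last vertex, then to the preceding one, and so on. By (4.8), this gives $c\cdot q\ge c\cdot e\ge0$.

**Example 5.1.** Consider a single VIP with a monotone $L$-Lipschitz operator $A$ and a solution $p$. Each optimal method classified in [22] is a linear scheme satisfying $\|g_N\|^2\le4\|p\|^2/N^2$ on co-coercive instances. Apply Corollary 4.4 to $A/L$. Every member of the family yields a method with $N$ projections, $2N$ evaluations and

$$\operatorname{dist}(0,Au_N+N_Cu_N)\le\frac{2L\|p\|}N .$$

When $C=H_1$, two known methods are recovered by substitution. Let $\pi^{(n)}$ be the vector used at call $n$, and let $\mathbf 1_j$ be the unit mass at $j$.

- The scheme $x_{n+1}=\frac n{n+1}(x_n-g_n)$, with $\pi^{(n+1)}=\frac1{n+1}\mathbf 1_0+\frac n{n+1}\mathbf 1_n$, gives the fast extragradient method of [12].
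- The scheme $x_{n+1}=x_n-g_n+\bar g_{n+1}$, with $\pi^{(n+1)}=\frac{N-n}{N-n+1}\pi^{(n)}+\frac1{N-n+1}\mathbf 1_n$, gives the dual fast extragradient method of [20].

**Example 5.2.** Consider the SVIP with $\sigma=\frac12$, and number the calls of each type by iteration. Let $g_n$ and $g_n'$ be the answers of Algorithm 3.2 at $\xi_n$ and $T\xi_n$, using the first choice of probability vectors in Example 5.1. Set

$$\xi_1=0,\qquad h_n=\tfrac14(g_n+T^*g_n'),\qquad\xi_{n+1}=\tfrac n{n+1}(\xi_n-h_n).$$

An iteration uses as many projections and evaluations as an iteration of [11]. We show that

$$\mathrm{TOL}(\xi_N)\le\frac{16\|p\|^2}N\qquad\text{for all }N\ge1 .\tag{5.1}$$

Put $\xi_0=p$, $h_0=0$ and $\chi_{ij}=2\langle h_i-h_j,\xi_i-\xi_j\rangle-\|h_i-h_j\|^2$. We use the weights from the standard analysis of Halpern's iteration [13], namely $c_{n,n+1}=n(n+1)$ for $1\le n<N$ and $c_{0N}=N$. With
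$$U_n=-2n\langle h_n,\xi_n\rangle-n(n-1)\|h_n\|^2,$$
the recursion gives $n(n+1)\chi_{n,n+1}=U_{n+1}-U_n$. Hence

$$c\cdot\chi=-2N\langle h_N,p\rangle-N^2\|h_N\|^2\le\|p\|^2 .$$

By (4.3) and $\|T\|\le1$, each edge satisfies

$$\chi_{ij}\ge\tfrac14(e_{ij}+e'_{ij})+\tfrac18\big(\|\Delta g\|^2+\|\Delta g'\|^2\big)+\tfrac3{16}\big(\|\Delta k\|^2+\|\Delta k'\|^2\big),$$

where primes refer to calls of type 2. Condition (4.2) gives $e_{01}\ge0$ and
$$n(n+1)e_{n,n+1}+(n+1)e_{0,n+1}\ge n\,e_{0n}.$$
Summing, we get $c\cdot e\ge0$, and likewise $c\cdot e'\ge0$. Keeping only the squares on the edge $(0,N)$ yields

$$\tfrac18\big(\|g_N\|^2+\|g_N'\|^2\big)+\tfrac3{16}\big(\|k_N\|^2+\|k_N'\|^2\big)\le\frac{\|p\|^2}N .$$

Since $(\|g\|+\frac3{\sqrt2}\|k\|)^2\le32(\frac18\|g\|^2+\frac3{16}\|k\|^2)$, estimate (5.1) follows from (4.4).

## 6. Conclusion

For deterministic algorithms with dimension-free quadratic guarantees, a co-coercive call can be replaced by one projection and two evaluations of a monotone Lipschitz operator. For the residual (1.4), upper bounds therefore need to be proved only for unconstrained co-coercive problems. Conversely, lower bounds for monotone Lipschitz problems apply to that smaller class, up to an absolute constant.

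The theorem counts calls, and the decision tree obtained from an adaptive algorithm may be very large. Unlike the method of [11], it uses a bound on $\|T\|$. It does not address accuracy measures that depend on the operators away from the recorded points, such as the Minty gap. We do not know whether the logarithmic cost in Theorem 4.7 is necessary.
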